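# How Far the Estimates Leave the Action Set in Distributed Nash Equilibrium Seeking via ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Nash equilibrium seeking by inexact ADMM, each player evaluates its cost at local estimates of the other players' actions. We ask how far these estimates can leave the action set when they start inside it, and we give two answers, both sharp up to constants. Over all games, the worst overshoot on any given graph is of order $1+\sqrt{\eta H}$, where $\eta$ is the relative step of the multipliers and $H$ is the maximal hitting time of the averaging walk. When the players take small steps, the worst overshoot over graphs with $m$ edges is of order $\sqrt{m/\log m}$. The second value is attained on trees of maximum degree three, in every game, within $O(\log^2 m)$ iterations.

## 1. Introduction

Players who cannot observe one another can keep estimates of the joint action and exchange them over a graph. The simplest update is

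$$x^i_{-i}(k)=\sum_j W_{ij}\,x^j_{-i}(k-1),\tag{1}$$

with $W$ stochastic. It obeys a maximum principle: every estimate is a convex combination of initial estimates and past actions, so it stays in the action set.

The inexact ADMM algorithm of Salehisadaghiani and Pavel (2016) adds Lagrange multipliers to (1) in order to gain speed. That paper treats the estimates as elements of the action set and defines the costs only there. However, the multipliers destroy the maximum principle. Take two players, and let the first rest at the endpoint $1$ of $[-1,1]$. If the second initially estimates this action as $-1$, its next two estimates are $1$ and $2$.

We ask how large this effect can be in a network. The answer determines the region on which the costs must be defined and well behaved. There are three difficulties:

- The usual analysis of ADMM controls a Euclidean norm summed over the network, whereas feasibility concerns each entry.
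- The estimates are driven by the actions, which come from a nonlinear closed loop.
- Eigenvalues alone do not show how the errors of many players can add up at one of them.

***Related Works.*** Salehisadaghiani, Shi and Pavel (2019) prove convergence of a proximal version of the algorithm in strongly monotone games. They let the estimates range over the whole space and assume global Lipschitz continuity. The underlying consensus recursion is that of Chang, Hong and Wang (2015). Erseghe et al. (2011) and França and Bento (2017) compute spectra and asymptotic rates of consensus ADMM, and the latter relate them to random walks. To our knowledge, the sharp size of the entrywise transient has not been determined.

The closest results concern vehicle formations. Hao and Barooah (2013) show that a symmetric chain of $N$ double integrators amplifies disturbances by a factor of order $N$. Theorem 1 below is a peak-to-peak counterpart for every graph. Tangerman, Veerman and Stošić (2012) find exponentially large transients in chains with asymmetric weights, and our trees imitate such a chain with symmetric links. The upper bound in Theorem 2 uses the polynomial method of Karamata and Freud for Tauberian remainders (see Korevaar, 2004, Ch. VII).

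***Contributions.*** First, we determine the worst overshoot over all games, for every graph and for both versions of the algorithm. For the original version it is of order $\sqrt N$ on complete graphs, $N$ on paths, and $N^{3/2}$ at worst.

Second, we show that small steps reduce the overshoot of the original version to $O(\sqrt{m/\log m})$. The gain of $\sqrt{\log m}$ over the energy bound comes from a maximum principle that survives for Abel means.

Third, we construct trees that attain $\sqrt{m/\log m}$ for both versions, whatever the costs. On these trees, vanishingly small errors in the initial estimates can also drive a player's true action to the boundary of its action set.

Section 2 states the problem and Section 3 solves the estimate recursion. Sections 4, 5 and 6 prove the three results. Section 7 discusses implementation and an ad-hoc network example, and Section 8 concludes.

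## 2. Problem Statement

We use the following notation.

- $V=\{1,\dots,N\}$, $N\ge2$: the players.
- $\Omega_i=[\bar x_i-\rho_i,\bar x_i+\rho_i]$, $\rho_i>0$: the action set of player $i$, with $\Omega=\prod_i\Omega_i$.
- $J_i$: the cost of player $i$, with pseudo-gradient $F=[\nabla_iJ_i]_{i\in V}$.
- $x^i\in\mathbb R^N$: the estimate held by player $i$, whose entry $x^i_i=x_i$ is its action.
- $G_C=(V,E)$: the communication graph, with $m=|E|$, neighbor sets $N_i$ and degrees $d_i$.
- $A$, $D$, $L=D-A$: its adjacency, degree and Laplacian matrices.

**Assumption 1.** $G_C$ is undirected and connected.

**Assumption 2.** Each $\nabla_iJ_i$ is defined on $\mathbb R^N$ and is bounded on bounded sets.

If the costs are given only on $\Omega$, any such extension may be used, for instance $\nabla_iJ_i\circ T_\Omega$, where $T$ denotes Euclidean projection. Both assumptions are in force throughout. No monotonicity is assumed.

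Let $x^i(0)\in\Omega$, $w^i(0)=0$ and $r^i(k)=\sum_{j\in N_i}(x^i(k-1)-x^j(k-1))$. The algorithm is

$$w^i(k)=w^i(k-1)+c\,r^i(k),\tag{2}$$

$$x^i_{-i}(k)=x^i_{-i}(k-1)-a_i^{-1}\big(w^i_{-i}(k)+\bar c\,r^i_{-i}(k)\big),\tag{3}$$

$$x^i_i(k)=T_{\Omega_i}\Big[x^i_i(k-1)-\alpha_i^{-1}\big(\nabla_iJ_i(x^i(k-1))+w^i_i(k)+\bar c\,r^i_i(k)\big)\Big].\tag{4}$$

Here $\bar c\ge c>0$, $a_i\ge2\bar cd_i$, and $\alpha_i=\beta_i+2\bar cd_i$ with $\beta_i>0$. There are two published cases:

- the *original version* (2016), with $\bar c=c$ and $a_i=2cd_i$;
- the *proximal version* (2019), with $\bar c>c$ and $a_i=\alpha_i$.

Put
$$\eta=c/\bar c,\qquad M=\operatorname{diag}(a_i),\qquad K=\bar cM^{-1}L,\qquad W=I-K.$$
The matrix $K$ is self-adjoint for $\langle f,g\rangle_M=f^TMg$, with spectrum in $[0,1]$. The matrix $W$ defines a reversible Markov chain. Let $H=\max_{v,\ell}\mathbb E_v\tau_\ell$ be its maximal expected hitting time. In the original version, $\eta=1$ and $W$ is the lazy random walk on $G_C$.

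**Definition 1.** The *overshoot* of a run is
$$\mathcal O=\sup_{k\ge0}\ \max_{i,\ell\in V}\ \frac{|x^i_\ell(k)-\bar x_\ell|}{\rho_\ell}.$$

The estimates remain in $\Omega$ exactly when $\mathcal O\le1$. Our objective is to find the largest possible value of $\mathcal O$. We write $\Lambda(m)=\sqrt{m/\log m}$ for $m\geq2$.

## 3. Dynamics of the Estimates

Fix a player $\ell$. Let $u(k)=x^\ell_\ell(k)$ be its action and $y(k)=[x^i_\ell(k)]_{i\ne\ell}$ the estimates of that action. A subscript $\ell$ on a matrix means that row and column $\ell$ are deleted. The eigenvalues of $K_\ell$ lie in $(0,1]$. Since (2)–(3) commute with affine changes of scale, we may take $\Omega_\ell=[-1,1]$.

Define polynomials $p_k$, of degree at most $k$, by

$$\sum_{k\ge0}p_k(\mu)q^k=\frac{1-q}{\Delta},\qquad \Delta=(1-q)^2+\mu q(1+\eta-q).\tag{5}$$

Note that $p_0=1$ and $p_k(0)=1$.

**Lemma 1.** *In every game,*

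$$y(k)=p_k(K_\ell)y(0)+\sum_{j=1}^ku(k-j)\,(p_{j-1}-p_j)(K_\ell)\mathbf 1.\tag{6}$$

*Equivalently,*

$$y(k)=u(k)\mathbf 1+p_k(K_\ell)\big(y(0)-u(0)\mathbf 1\big)-\sum_{j=1}^k\big(u(j)-u(j-1)\big)p_{k-j}(K_\ell)\mathbf 1.\tag{7}$$

*Proof.* Put $\zeta=[w^i_\ell/a_i]_{i\ne\ell}$ and $e=y-u\mathbf 1$. Since $K\mathbf 1=0$, the updates read
$$\zeta(k)=\zeta(k-1)+\eta K_\ell e(k-1),\qquad y(k)=y(k-1)-\zeta(k)-K_\ell e(k-1).$$
The generating functions $\hat y,\hat u$ therefore satisfy
$$(1-q)^2\hat y+q(1+\eta-q)K_\ell(\hat y-\hat u\mathbf 1)=(1-q)y(0).$$
Moreover,

$$\frac{\mu q(1+\eta-q)}{\Delta}=1-\frac{(1-q)^2}{\Delta}=\sum_{j\ge1}(p_{j-1}-p_j)(\mu)\,q^j.\tag{8}$$

This gives (6), and summation by parts gives (7). ∎

Setting $\eta=0$ gives $p_k=(1-\mu)^k$, and (6) becomes the averaging rule (1). The next lemma measures the departure from this case.

**Lemma 2.** *Let $0<\mu\le1$ and $\delta_k=p_k(\mu)-(1-\mu)^k$. Then $|p_k(\mu)|\le4$ and*

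$$\sum_{k\ge1}|\delta_k-\delta_{k-1}|\le12\sqrt{\eta/\mu}.\tag{9}$$

*If $\mu\le\eta/2$, then also*

$$\sum_{k\ge1}|p_k(\mu)-p_{k-1}(\mu)|\ge\tfrac13\sqrt{\eta/\mu}.\tag{10}$$

*Proof.* Write $\Delta=(1-z_1q)(1-z_2q)$. Then
$$z_1z_2=1-\mu,\qquad z_1+z_2=2-(1+\eta)\mu\ge0,\qquad(1-z_1)(1-z_2)=\eta\mu.$$
Hence either $0\le z_2\le z_1<1$, or the roots are a conjugate pair $z,\bar z$ with $\operatorname{Im}z>0$ and

$$|z|^2=1-\mu,\qquad|1-z|^2=\eta\mu,\qquad(\operatorname{Im}z)^2=\eta\mu-\tfrac14(1+\eta)^2\mu^2.\tag{11}$$

In both cases $1-|z_2|\ge\mu/2$. Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients of a power series in $q$. This norm is submultiplicative.

Suppose first that $\mu>\eta/2$. We have
$$\Big\|\frac{1-q}{1-z_1q}\Big\|_1=1+\frac{|1-z_1|}{1-|z_1|}\le\max\{2,\,1+2\sqrt{\eta/\mu}\}\le4.$$
Thus $|p_k|\le4$ and $\|(1-q)/\Delta\|_1\le8/\mu$. From (5),
$$(1-q)\sum_k\delta_kq^k=-\eta\cdot\frac{\mu q}{1-(1-\mu)q}\cdot\frac{1-q}{\Delta}.$$
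The middle factor has norm one. So the sum in (9) is at most $8\eta/\mu\le12\sqrt{\eta/\mu}$.

Now suppose that $\mu\le\eta/2$. The roots are then complex, $(\operatorname{Im}z)^2\ge\eta\mu/2$, and

$$p_k=\frac{\operatorname{Im}\big(z^k(z-1)\big)}{\operatorname{Im}z}.\tag{12}$$

Hence $|p_k|\le\sqrt2$ and $|p_k-p_{k-1}|\le\sqrt{2\eta\mu}\,|z|^{k-1}$. The total variation of $(p_k)$ is therefore at most $2\sqrt{2\eta/\mu}$. That of $((1-\mu)^k)$ is $1\le\sqrt{\eta/\mu}$, which proves (9).

For (10), evaluate (8) at the point $q=\bar z/|z|$ of the unit circle. There $|1-zq|=1-|z|\le\mu$ and $|1-\bar zq|\le\mu+2\operatorname{Im}z\le3\sqrt{\eta\mu}$. The numerator in (8) has modulus at least $\eta\mu$. So (8) has modulus at least $\frac13\sqrt{\eta/\mu}$. ∎

## 4. Overshoot in Arbitrary Games

**Theorem 1.** *Fix any graph and any parameters in (2)–(4).*

*(a) Every run of every game satisfies $\mathcal O\le1+34\sqrt{\eta H}$.*

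*(b) For every $\theta_0>0$ there are a smooth game and an initialization in $\Omega$ with $\mathcal O\ge\max\{1,\frac15\sqrt{\eta H}\}$. The pseudo-gradient of this game is $\theta/2$-strongly monotone and $2\theta$-Lipschitz on $\mathbb R^N$, for some $0<\theta<\theta_0$.*

*Proof.* We use two standard facts about reversible chains (Levin and Peres, 2017, Ch. 10). The first is the commute time identity, which here reads
$$\operatorname{tr}(M)\,[(\bar cL_\ell)^{-1}]_{vv}=\mathbb E_v\tau_\ell+\mathbb E_\ell\tau_v.$$
The second is $H\le2\max_\ell\mathbb E_\pi\tau_\ell$, where $\pi_i=a_i/\operatorname{tr}M$.

(a) Let $y^0(k)$ be given by (6) with $(1-\mu)^k$ in place of $p_k$ and with the same actions $u$. Its entries are convex combinations of numbers in $[-1,1]$.

Let $(\mu_s,\varphi_s)$ be the eigenpairs of $K_\ell$, orthonormal for $M_\ell$. Both $y(0)$ and $\mathbf 1$ have $M_\ell$-norm at most $\sqrt{\operatorname{tr}M}$. As $\delta_0=0$, the bound (9) also bounds each $|\delta_k|$. Thus, by (6) and Cauchy–Schwarz,
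$$\begin{aligned}|y_v(k)-y^0_v(k)|&\le12\sum_s\sqrt{\eta/\mu_s}\,|\varphi_s(v)|\big(|\langle y(0),\varphi_s\rangle_{M_\ell}|+|\langle\mathbf 1,\varphi_s\rangle_{M_\ell}|\big)\\&\le24\Big(\eta\operatorname{tr}(M)\sum_s\varphi_s(v)^2/\mu_s\Big)^{1/2}.\end{aligned}$$
The last sum equals $[(\bar cL_\ell)^{-1}]_{vv}$. By the commute time identity, the right side is at most $24\sqrt{2\eta H}\le34\sqrt{\eta H}$.

(b) If $\eta H\le25$, take $J_i=\theta x_i^2/2$ and start on the boundary of $\Omega$. Assume then that $\eta H>25$. We first find a bad sequence of actions and then a game that produces it.

Choose $\ell$ with $\mathbb E_\pi\tau_\ell\ge H/2$, and let $\mu$ be the least eigenvalue of $K_\ell$. Since
$$\mathbb E_\pi\tau_\ell=\langle\mathbf 1,K_\ell^{-1}\mathbf 1\rangle_{M_\ell}/\operatorname{tr}M\le1/\mu,$$
we have $\mu\le2/H\le\eta/2$. The Perron–Frobenius theorem, applied to $W_\ell$, gives a probability vector $\nu$ with $\nu^TK_\ell=\mu\nu^T$.

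Take $y(0)=0$ and $u(k-j)=\operatorname{sign}(p_{j-1}(\mu)-p_j(\mu))$ for $1\le j\le k$. By (6) and (10), for $k$ large enough,
$$\nu^Ty(k)=\sum_{j=1}^k|p_{j-1}(\mu)-p_j(\mu)|\ge\tfrac15\sqrt{\eta H},$$
because $\frac1{3\sqrt2}>\frac15$. Some entry of $y(k)$ is at least this large. Fix this $k$.

To produce these actions, we use a neighbor $n$ of $\ell$ as a clock. Let
$$J_i=\tfrac\theta2x_i^2\quad(i\ne\ell),\qquad J_\ell=\tfrac\theta2x_\ell^2+x_\ell\,g(x_n/R),$$
and let $\Omega_i=[-1,1]$ for $i\ne n$. All initial values are zero except $x^\ell_\ell(0)=u(0)$ and $x^n_n(0)=R$.

Ignore the projection of player $n$ for the moment. By induction, $x^n_n(t)/R$ is a polynomial in $\theta$ of degree exactly $t$. The other estimates of $x_n$ at time $t$, and the multipliers for this coordinate, have degree at most $t-1$.

In (3), $x^\ell_n(t)$ depends on $x^n_n(t-1)$ with the nonzero coefficient $(c+\bar c)/a_\ell$. Hence $s_t=x^\ell_n(t)/R$ has degree exactly $t-1$ for $t\ge1$, and $s_0=0$. Choose $\theta\in(0,\theta_0)$ so that $s_0,\dots,s_k$ are distinct. Take $\Omega_n$ wide enough that its projection is inactive up to time $k$.

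The estimates and multipliers for coordinate $\ell$ are determined by $u$. Hence so is the gradient value $\gamma_t$ that makes the argument of the projection in (4) equal to $u(t+1)$. Choose a smooth compactly supported $g$ with $\theta u(t)+g(s_t)=\gamma_t$ for $0\le t\le k-2$. By induction, player $\ell$ plays $u(0),\dots,u(k-1)$.

Finally, $g$ does not depend on $R$. For large $R$, the Jacobian of $F$ is $\theta I$ plus one off-diagonal entry of modulus at most $\theta$. This gives the stated constants. ∎

**Remark 1.** In the original version, $H=2(N-1)$ on the complete graph and $H=2(N-1)^2$ on the path. The maximum of $H$ over all graphs is of order $N^3$ (Brightwell and Winkler, 1990). This gives the three orders quoted in the introduction.

## 5. Overshoot under Small Steps

The game in Theorem 1(b) depends on the parameters and has action sets of very different widths. It makes one player oscillate in resonance with the network. We now bound the overshoot that remains when this is ruled out. In this section $C$ denotes absolute constants.

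**Theorem 2.** *Consider the original version on a graph with $m\ge2$ edges.*

*(a) In every game, for all $i,\ell$ and $k$,*
$$|x^i_\ell(k)-\bar x_\ell|\le C\Lambda(m)\Big(\rho_\ell+\sum_{j=1}^k|x_\ell(j)-x_\ell(j-1)|\Big).$$

*(b) For every game, graph and $c$ there is $\beta_0$ such that $\mathcal O\le C\Lambda(m)$ for all initializations in $\Omega$ whenever $\min_i\beta_i\ge\beta_0$.*

The proof rests on a Tauberian lemma.

**Lemma 3.** *Let $B\ge2$, and let the real sequence $(s_k)_{k\ge0}$ satisfy:*

1. *$|s_k|\le B$ for all $k$;*
2. *$|s_{k'}-s_k|\le2B\sqrt{(k'-k)/k}$ for $1\le k\le k'$;*
3. *$|(1-q)\sum_ks_kq^k|\le1$ for $0<q<1$.*

*Then $|s_k|\le CB/\sqrt{\log B}$ for all $k$.*

*Proof.* Letting $q\to0$ gives $|s_0|\le1$. Fix $k\ge1$, and put $\varrho=2^{-1/k}$ and $t_j=2\varrho^j-1$. Then $1-\varrho\ge1/(2k)$, and
$$\frac{|j-k|}{2k}\le|t_j|\le\frac{|j-k|}{k}\quad(0\le j\le2k),\qquad|t_j|\ge\tfrac12\quad(j>2k).$$
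Use condition 2 when $k/2\le j\le2k$. Otherwise $|t_j|\ge1/4$, and we use condition 1. In both cases,

$$|s_j-s_k|\le4B\sqrt{|t_j|}.\tag{13}$$

For odd $n$, let $\mathsf T_n$ be the Chebyshev polynomial and let $Q(t)=(\mathsf T_n(t)/(nt))^2$, which is a polynomial. Since $|\mathsf T_n(\sin\phi)|=|\sin n\phi|$, we have $Q(t)\le\min\{1,(nt)^{-2}\}$ on $[-1,1]$, and $Q(t)\ge4/\pi^2$ for $|t|\le1/n$.

Put $\kappa_j=\varrho^jQ(t_j)\ge0$ and $Z=\sum_j\kappa_j$. The indices $k\le j\le k+k/n$ alone give $Z\ge k/(\pi^2n)$. Also,

$$\sum_j\kappa_j\sqrt{|t_j|}\le2\sum_{r\ge1}\min\Big\{1,\Big(\frac{2k}{nr}\Big)^2\Big\}\sqrt{\frac rk}+\frac{4}{n^2(1-\varrho)}\le\frac{Ck}{n^{3/2}}.\tag{14}$$

Here we used $\sum_{r\ge1}\min\{1,b^2/r^2\}\sqrt r\le4b^{3/2}$, valid for every $b>0$.

The moduli of the coefficients of $\mathsf T_n$ sum to at most $3^n$. Hence $Q(2x-1)=\sum_rc_rx^r$ with $\sum_r|c_r|\le81^n$. Condition 3, with $q=\varrho^{r+1}$, gives
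$$\Big|\sum_j\kappa_js_j\Big|=\Big|\sum_rc_r\sum_j\varrho^{(r+1)j}s_j\Big|\le2k\cdot81^n.$$
Divide by $Z$ and use (13) and (14) to obtain
$$|s_k|\le2\pi^2n\,81^n+CB/\sqrt n.$$
If $B\ge10^4$, take the largest odd $n$ with $100^n\le\sqrt B$. Smaller $B$ is covered by condition 1. ∎

*Proof of Theorem 2.* We first show that

$$\|p_k(K_\ell)f\|_\infty\le C\Lambda(m)\|f\|_\infty\quad\text{for all }k\text{ and }f.\tag{15}$$

Let $\|f\|_\infty\le1$, fix $v\ne\ell$, and put $s_k=(p_k(K_\ell)f)_v$. We check Lemma 3 with $B=\sqrt{2m}$. Write $\|g\|_D^2=\sum_id_ig_i^2$, so that $\|f\|_D\le B$.

Here $\eta=1$. With $\mu=\sin^2\vartheta$, $0\le\vartheta\le\pi/2$, and $z=e^{\mathrm i\vartheta}\cos\vartheta$, we have $p_k(\mu)=\operatorname{Re}(e^{2\mathrm i\vartheta}z^{k-1})$ for $k\ge1$. Since $|1-z|=\sin\vartheta$ and $\sin\vartheta\cos^{k-1}\vartheta\le k^{-1/2}$,

$$|p_k|\le1,\qquad\sqrt\mu\,|p_k|\le k^{-1/2},\qquad|p_{k+1}-p_k|\le k^{-1/2}.\tag{16}$$

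The first bound gives condition 1.

Next, extend a vector $g$ on $V\setminus\{\ell\}$ by $g_\ell=0$. Telescoping $g^2$ along a simple path from $v$ to $\ell$, and applying Cauchy–Schwarz, gives
$$g_v^2\le(g^TLg)^{1/2}\big(g^T(D+A)g\big)^{1/2}\le2\|K_\ell^{1/2}g\|_D\,\|g\|_D.$$
For $g=(p_{k'}-p_k)(K_\ell)f$, (16) bounds the two norms by $2B/\sqrt k$ and $B(k'-k)/\sqrt k$. This gives condition 2.

Finally, let $0<q<1$ and $t=q(2-q)\in(0,1)$. By (5),
$$(1-q)\sum_kq^kp_k(K_\ell)=(1-t)(I-tW_\ell)^{-1}=(1-t)\sum_jt^jW_\ell^j.$$
This matrix is substochastic, which gives condition 3. So (15) holds, and part (a) follows from (7).

For (b), Theorem 1(a) confines all estimates to a box that does not depend on the $\beta_i$. By (3), the multipliers $w^i_\ell$ with $i\ne\ell$ are then bounded independently of the $\beta_i$. So is $w^\ell_\ell$, because $\sum_iw^i(k)=0$. By Assumption 2 and (4),
$$\sup_k|u(k)-u(k-1)|\le C'/\beta_\ell,$$
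where $C'$ depends only on the game, the graph and $c$.

Since $K_\ell$ has positive eigenvalues, $\sum_j\|p_j(K_\ell)\mathbf 1\|_\infty<\infty$. Thus, for large $\beta_\ell$, the last sum in (7) has sup-norm at most one. The remaining terms are bounded by (15). ∎

## 6. Trees Attaining the Bound

**Theorem 3.** *Fix $\bar c\ge c>0$ and $b\ge0$, and let $a_i=b+2\bar cd_i$. There is $\gamma>0$ such that, for every sufficiently large $m$, there exist*

- *a tree with $m$ edges and maximum degree three,*
- *players $o$ and $\ell$,*
- *a time $k=O(\log^2m)$, and*
- *a vector $f\in[-1,1]^V$*

*with the following property. In every game, for all $\beta_i$, all $x^\circ_\ell$ and all $\varepsilon>0$, the initialization $x^i_\ell(0)=x^\circ_\ell+\varepsilon f_i$ gives*
$$x^o_\ell(k)\ge x^\circ_\ell+\gamma\,\varepsilon\,\Lambda(m).$$
*In particular, every game on this tree has an initialization in $\Omega$ with $\mathcal O\ge\gamma\Lambda(m)$.*

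The theorem covers the original version ($b=0$, $\bar c=c$) and the proximal version with a common $\beta_i=b$.

Let $G_h$ be the infinite tree with root $o$ in which the vertices at depths $h,2h,\dots,h^2$ have two children and all other vertices have one. Between depths $r$ and $r+1$ it has $2^{j(r)}$ edges, where $j(r)=\min\{\lfloor r/h\rfloor,h\}$. We place a small wave in the long branches below depth $h^2$, timed so that it focuses at the root.

**Lemma 4.** *Fix $\bar c\ge c>0$ and numbers $a^{(d)}\ge2\bar cd$ for $d=1,2,3$. Give each vertex of degree $d$ in $G_h$ the weight $a^{(d)}$. Put $\omega=\sqrt{c/a^{(2)}}$ and $k=\lceil3h^2/\omega\rceil$. There is $\gamma'>0$ such that, for all large $h$, some $f$ with $\|f\|_\infty\le1$ and $f(o)=0$ satisfies*
$$(p_k(K)f)(o)\ge\gamma'\sqrt{h2^h}.$$

*Proof.* Constants may depend on the fixed parameters, but not on $h$.

*Step 1: eigenfunctions.* For $\xi\in I=[\pi/4,\pi/3]$, put $\phi=\xi/h$ and $\mu_\xi=2\bar c(1-\cos\phi)/a^{(2)}$. Let $\psi_\xi$ be the function of the depth with $\psi_\xi(0)=1$ and $K\psi_\xi=\mu_\xi\psi_\xi$. The equations at the vertices of degree two give
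$$\psi_\xi(jh+t)=X_j\cos t\phi+Y_j\sin t\phi,$$
for $0\le t\le h$ when $j<h$, and for all $t\ge0$ when $j=h$.

The equation at the root gives $X_0=1$ and $Y_0=(1-2a^{(1)}/a^{(2)})\tan(\phi/2)$. At a branching depth $r$, the equation is
$$3\psi_\xi(r)-\psi_\xi(r-1)-2\psi_\xi(r+1)=2(1-\cos\phi)\frac{a^{(3)}}{a^{(2)}}\psi_\xi(r).$$
It gives $(X_{j+1},Y_{j+1})^T=S\,(X_j,Y_j)^T$, where
$$S=\begin{pmatrix}1&0\\ \tau&1/2\end{pmatrix}\begin{pmatrix}\cos\xi&\sin\xi\\-\sin\xi&\cos\xi\end{pmatrix},\qquad\tau=\Big(\frac32-\frac{a^{(3)}}{a^{(2)}}\Big)\tan\frac\phi2.$$
We have $\det S=1/2$ and $\operatorname{tr}S=\frac32\cos\xi+\tau\sin\xi$. For large $h$, the eigenvalues of $S$ are therefore $2^{-1/2}e^{\pm\mathrm i\kappa(\xi)}$, where $\cos\kappa=\operatorname{tr}(S)/\sqrt2$.

As $h\to\infty$, $\kappa$ converges on $I$, with all derivatives, to $\kappa_\infty=\arccos(3\cos\xi/\sqrt8)$. On $I$ we have $\frac12<\cos\kappa_\infty\le\frac34$, and
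$$(\kappa_\infty')^2=\frac{9\sin^2\xi}{9\sin^2\xi-1}\le\frac97,\qquad\kappa_\infty''=-\frac{\cos\kappa_\infty}{8\sin^3\kappa_\infty}<-\frac1{16}.$$
Hence $|\kappa'|\le3/2$ and $|\kappa''|\ge1/20$ for large $h$. Diagonalizing $S$ gives, for $r=jh+t$ with $j=j(r)$,

$$\psi_\xi(r)=2^{-j/2}\sum_{\sigma,\sigma'=\pm1}b_{\sigma\sigma'}(\xi)\,e^{\mathrm i(\sigma j\kappa(\xi)+\sigma't\xi/h)}.\tag{17}$$

The functions $b_{\sigma\sigma'}$ do not depend on $r$, and they and their derivatives are bounded uniformly in $h$.

*Step 2: the wave.* Fix a smooth nonzero $\chi\ge0$ supported in the interior of $I$, and define
$$\Psi(r)=\int_I\chi(\xi)\cos(3h\xi)\,\psi_\xi(r)\,d\xi.$$
By (17), $2^{j/2}\Psi(r)$ is a sum of eight oscillatory integrals with phases $\Phi=\pm3h\xi\pm j\kappa\pm t\xi/h$.

If $r<h^2$, then $j\le h-1$ and $t<h$. So $|\Phi'|\ge h$, and the higher derivatives of $\Phi$ are $O(h)$. Two integrations by parts give $|\Psi(r)|\le C2^{-j/2}h^{-2}$. There are at most $2^{j(r)}$ vertices at depth $r$. Therefore $\Psi_0=\Psi\mathbf 1_{\{r<h^2\}}$ satisfies

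$$\|\Psi_0\|_M\le C/h.\tag{18}$$

If $r\ge h^2$, then $j=h$ and $|\Phi''|\ge h/20$ for every $t$. Van der Corput's lemma (Stein, 1993, Ch. VIII, §1.2) states that $|\Phi''|\ge\lambda$ on $I$ implies
$$\Big|\int_Ie^{\mathrm i\Phi}g\Big|\le C\lambda^{-1/2}\big(\|g\|_\infty+\|g'\|_{L^1}\big).$$
Consequently,

$$\|\Psi-\Psi_0\|_\infty\le C(h2^h)^{-1/2}.\tag{19}$$

*Step 3: focusing.* Uniformly on $I$, $\mu_\xi=\bar c\xi^2/(a^{(2)}h^2)+O(h^{-4})$. By (11), the corresponding root $z$ satisfies
$$\arg z=\omega\xi/h+O(h^{-3}),\qquad|z|^k=e^{-\lambda_0\xi^2}+O(h^{-2}),\qquad\lambda_0=\frac{3\bar c}{2\omega a^{(2)}}.$$
By (12), $p_k(\mu_\xi)=\operatorname{Re}z^k+O(1/h)=e^{-\lambda_0\xi^2}\cos(3h\xi)+O(1/h)$.

The operator $p_k(K)$ has finite range, so it commutes with the integral defining $\Psi$. By the Riemann–Lebesgue lemma,
$$(p_k(K)\Psi)(o)=\int_I\chi(\xi)\cos(3h\xi)\,p_k(\mu_\xi)\,d\xi\ \longrightarrow\ \frac12\int_I\chi(\xi)e^{-\lambda_0\xi^2}d\xi>0.$$
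On the weighted $\ell^2$ space, $K$ is self-adjoint with spectrum in $[0,1]$. So Lemma 2 and (18) give $(p_k(K)\Psi_0)(o)=O(1/h)$. Let $f$ be $\Psi-\Psi_0$ divided by the right side of (19). ∎

*Proof of Theorem 3.* Apply Lemma 4 with $a^{(d)}=b+2\bar cd$. Take the largest $h$ for which $(k+1)2^h\le m$. Then $h$ is of order $\log m$, and $h2^h$ is of order $m/\log m$.

Cut $G_h$ at depth $k+1$, and lengthen one branch until the tree has exactly $m$ edges. Set $f=0$ on the added vertices, and let $\ell$ be any vertex at depth $k+1$.

A walk of length at most $k$ from $o$ reaches neither $\ell$ nor a modified vertex. Hence $(p_j(K_\ell)\mathbf 1)_o=p_j(0)=1$ for $j\le k$, and the sum in (6) vanishes at $o$. What remains is
$$x^o_\ell(k)=x^\circ_\ell+\varepsilon\,(p_k(K)f)(o).\qquad∎$$

**Remark 2.** For the original version, Theorems 2 and 3 show that the worst overshoot under small steps, over all graphs with $m$ edges, is $\Theta(\sqrt{m/\log m})$.

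Dense graphs give almost linear growth in $N$. Replace depth $r+1$ of the tree by a layer of $2^{\lceil j(r)/2\rceil}$ vertices, and join layers $r$ and $r+1$ by a biregular bipartite graph with $2^{j(r)}$ edges. In the original version, this changes neither the action of $K$ on functions of the depth nor their $M$-norms, so the proof still applies. Now $N=\Theta(h^22^{h/2})$, and the overshoot is at least of order $N/\log^{3/2}N$. Theorem 2 gives the upper bound $O(N/\log^{1/2}N)$.

## 7. Consequences for Implementation

**Choice of the multiplier step.** The hitting time $H$ does not depend on $c$ once $\bar c$ and the $a_i$ are fixed. By Theorem 1, the choice $c\le\epsilon^2\bar c/(34^2H)$ guarantees $\mathcal O\le1+\epsilon$ in every game. Conversely, a bound on the overshoot that is uniform over games and graphs forces $c=O(\bar c/H)$.

**Effect on the actions.** Evaluating the gradients at $T_\Omega(x^i)$ keeps them well defined. It does not protect the actions, which also feel the wave through the multipliers.

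**Corollary 1.** *In the setting of Theorem 3, fix $\beta_o$ and suppose that $|\nabla_oJ_o|\le\Gamma$ on $\mathbb R^N$. Let $x^*$ be a Nash equilibrium. For large $m$, there is an initialization in which all actions equal those of $x^*$, all estimates are within*
$$\varepsilon=C\,\frac{\rho_o+\Gamma\log^2m}{\Lambda(m)}$$
*of $x^*$, and the action of player $o$ reaches the boundary of $\Omega_o$ within $O(\log^2m)$ iterations. The constant $C$ depends only on $c,\bar c,b,\beta_o$.*

*Proof.* Take $f$ from Lemma 4 with $a^{(1)}=\alpha_o$. Set $x^i_o(0)=x_o^*+\varepsilon f_i$, and initialize all other coordinates at $x^*$.

Suppose that $x_o$ stays in the interior of $\Omega_o$ up to time $k$. Then the projection of player $o$ is inactive. The vector $[x^i_o]_{i\in V}$ follows the linear recursion (2)–(3) on all of $V$, with $a_o$ replaced by $\alpha_o$. In addition, at each time $t$, the input $-\alpha_o^{-1}\nabla_oJ_o(x^o(t-1))$ enters at $o$.

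Each input acts as a new initial condition. By Lemma 2, it contributes at most $4\Gamma/\alpha_o$ to $x_o(k)$. Hence
$$x_o(k)-x^*_o\ge\gamma'\varepsilon\sqrt{h2^h}-4k\Gamma/\alpha_o.$$
For large $C$ this exceeds $2\rho_o$, a contradiction. ∎

For bounded $\rho_o$ and $\Gamma$, the required error is $O(m^{-1/2}\log^{5/2}m)$, which tends to zero.

**Ad-hoc network example.** The flow control game of Salehisadaghiani and Pavel (2016) has costs
$$J_i(x)=\sum_{j:\,L_j\in R_i}\frac{\kappa}{C_j-\sum_{n:\,L_j\in R_n}x_n}-\chi_i\log(x_i+1),\qquad0\le x_i\le10,$$
where $R_i$ is the route of user $i$ and each link $L_j$ has capacity $C_j=10$.

Let the users communicate over a tree from Theorem 3, and let $o$ and $\ell$ be the only users of some link. Start from an equilibrium, and perturb the estimates of $x_\ell$ by $\varepsilon f$ with $\varepsilon=10/(\gamma\Lambda(m))$. After $O(\log^2m)$ iterations, user $o$ estimates the load on that link to be at least its capacity, unless some gradient was undefined earlier. Thus initial errors of size $O(\sqrt{\log N/N})$ carry the estimate to or past the pole of the cost.

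## 8. Conclusions

The multipliers of inexact ADMM turn averaging into a damped wave, which can resonate and can focus. Resonance gives a worst overshoot of order $1+\sqrt{\eta H}$ on every graph. Focusing persists for arbitrarily small steps and gives $\sqrt{m/\log m}$ in the worst case. Two refinements remain open. In terms of $N$ alone, the bounds in Remark 2 differ by a factor $\log N$. Also, Theorem 2 is proved only for the original version.

## References

Brightwell, G. and Winkler, P. (1990). Maximum hitting time for random walks on graphs. *Random Structures & Algorithms*, 1(3).

Chang, T.-H., Hong, M., and Wang, X. (2015). Multi-agent distributed optimization via inexact consensus ADMM. *IEEE Transactions on Signal Processing*, 63(2).

Erseghe, T., Zennaro, D., Dall'Anese, E., and Vangelista, L. (2011). Fast consensus by the alternating direction multipliers method. *IEEE Transactions on Signal Processing*, 59(11).

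França, G. and Bento, J. (2017). How is distributed ADMM affected by network topology? arXiv:1710.00889.

Hao, H. and Barooah, P. (2013). Stability and robustness of large platoons of vehicles with double-integrator models and nearest neighbor interaction. *International Journal of Robust and Nonlinear Control*, 23(18).

Korevaar, J. (2004). *Tauberian Theory: A Century of Developments*. Springer.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society.

Salehisadaghiani, F. and Pavel, L. (2016). Distributed Nash equilibrium seeking via the alternating direction method of multipliers. arXiv:1612.00414.

Salehisadaghiani, F., Shi, W., and Pavel, L. (2019). Distributed Nash equilibrium seeking under partial-decision information via the alternating direction method of multipliers. *Automatica*, 103. arXiv:1707.01965.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press.

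Tangerman, F. M., Veerman, J. J. P., and Stošić, B. D. (2012). Asymmetric decentralized flocks. *IEEE Transactions on Automatic Control*, 57(11).
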